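# Optimal Shifted Measurements by Counting Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the optimality result of Rousseau, Helbert, Carré and Blanc-Talon on shifted measurements. That result determines the least size of a sum $E+P$ when $P$ is a rectangle of $\mathbb Z^2$ and $E$ has a prescribed number of points. We write the rectangle as the sum of two segments and count the points that each segment creates. This one count yields both the lower bound and its attainment. It needs no auxiliary minimization problem, no rearrangement of $E$ and no induction. It also covers scaled rectangles.

## 1 Introduction

In compressive sensing [1, 2], a signal is known only through a few linear measurements. Rousseau, Helbert, Carré and Blanc-Talon [3] use such data to locate a spatial pattern $P\subset\mathbb Z^2$ in a multispectral image. Their measurements are shifts of a single one. To simulate the measurements indexed by a set of shifts $E$, they acquire those indexed by

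$$E+P=\{e+p \mid e\in E,\ p\in P\}.$$

One therefore wants $|E+P|$ to be as small as possible for a given $|E|$. Their main theoretical result [3, Proposition 4.2] solves this problem when $P$ is a rectangle. Its proof goes through a second minimization problem, on sliding maxima of integer sequences.

Sums of lattice sets have also been studied in combinatorics, mostly by *compression*, which pushes a set against the coordinate axes without enlarging the sum (see [4, 5, 6]). Grynkiewicz and Serra [6] obtain in this way a general planar bound that comes close to the one needed here. Veomett and Radcliffe [7] solve the problem exactly for $P=\{-1,0,1\}^d$. For sets that are already compressed, the size of the sum with $\{0,1\}^d$ or $\{-1,0,1\}^d$ is expressed through coordinate projections in [5, equation (2.1)] and [7, Theorem 2].

In this paper, we show that a count of that kind can be carried out on an arbitrary set $E$, where it becomes an inequality, and that nothing else is needed. The ingredients are classical. Splitting a rectangle into two segments is routine in mathematical morphology. The effect of a segment on a line is the simplest case of the folklore bound $|S+T|\ge|S|+|T|-1$. Counting occupied rows and columns is a familiar way to obtain the minimum perimeter of a polyomino, which was found by Harary and Harborth [8]. The proof below relies on no cited result.

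The paper is organized in the following way. In section 2, we set up the problem, state the result and work out an example. In section 3, we compare the argument with the earlier ones. Section 4 concludes, and the complete proof is given in the appendix.

## 2 Optimal shifted measurements

### 2.1 Problem formulation

The point $(i,j)\in\mathbb Z^2$ lies in row $i$ and column $j$. Let $a$, $b$ and $A$ be positive integers. A translation of $P$ does not change $|E+P|$, so we take the rectangle of height $a$ and width $b$ to be

$$P=\{(i,j)\mid 0\le i<a,\ 0\le j<b\}.$$

A *measurement pattern* is a finite nonempty set $E\subset\mathbb Z^2$. As in [3], sums are taken in $\mathbb Z^2$ and the problem is

$$\operatorname*{arg\,min}_{|E|=A}\ \frac{|E+P|}{|E|}.\tag{1}$$

**Definition 1.** A measurement pattern with $A$ points is *rectangular-shaped of height $h$* if it has the form

$$\{(i,j)\mid 0\le i<h,\ 0\le j<v_i\}\qquad\text{with}\qquad \lceil A/h\rceil=v_0\ge v_1\ge\dots\ge v_{h-1}\ge1 .$$

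Such a pattern contains $(0,0)$, as [3] requires, and one exists for each $1\le h\le A$. Indeed, write $A=qh+r$ with $0\le r<h$, and give $q+1$ points to the first $r$ rows and $q$ points to the others. These are the row lengths used in [3, Lemma A.1].

### 2.2 Rectangular patterns

**Proposition 2.1.** *Let $P$ be a rectangle of height $a$ and width $b$, and set*

$$g(h)=(a-1)\left\lceil \frac Ah\right\rceil+(b-1)h .$$

*Every measurement pattern $E$ that has $A$ points and meets exactly $h$ rows satisfies*

$$|E+P|\ \ge\ A+(a-1)(b-1)+g(h),\tag{2}$$

*with equality if $E$ is rectangular-shaped. Consequently,*

$$\min_{|E|=A}|E+P|=A+(a-1)(b-1)+\min_{h\ge1}g(h),\tag{3}$$

*and problem (1) is solved by a rectangular-shaped pattern whose height minimizes $g$.*

The last assertion is Proposition 4.2 of [3]. The proof is in the appendix, and Fig. 1 illustrates it. Adding a horizontal segment creates at least $b-1$ points in each occupied row. Adding a vertical segment then creates at least $a-1$ points in each occupied column.

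$$\begin{matrix}
\bullet&\bullet&\bullet&\bullet&\circ&\circ\\
\bullet&\bullet&\bullet&\circ&\circ&\times\\
\times&\times&\times&\times&\times&
\end{matrix}$$

*Figure 1: The set $E+P$ for $a=2$, $b=3$, $A=7$ and $h=2$. It consists of $E$ ($\bullet$), the points created along the rows ($\circ$) and the points created along the columns ($\times$).*

As an example, take the values $a=6$, $b=10$ and $A=4096$ considered in [3]. We have $g(50)=860$. Moreover $g(h)\ge 20480/h+9h$, which exceeds $859$ unless $h$ is $47$, $48$ or $49$. At these heights, $g$ equals $863$, $862$ and $861$. The height $50$ is therefore optimal, and the least number of measurements to acquire is $4096+45+860=5001$.

## 3 Comparison with earlier arguments

### 3.1 Sliding maxima

The proof in [3] bounds each row of $E+P$ from below using the largest of $a$ consecutive rows of $E$. It then has to minimize

$$\sum_{i\in\mathbb Z}\max(u_i,u_{i-1},\dots,u_{i-a+1})\tag{4}$$

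over the non-negative integer sequences $u$ with sum $A$ and $h$ nonzero terms. This is Lemma A.1 of that paper. Its proof reduces to a contiguous support, distinguishes two cases, moves one unit between two rows and ends with an induction. As printed, the two cases leave out sequences such as $(3,3,1)$, which is neither balanced nor has one term exceeding all the others by $2$.

Our proof never meets the sum (4), because it counts the effect of the vertical segment by columns. The lemma is in fact a consequence of proposition 2.1: when $b=1$ and $E$ has left-aligned rows of lengths $u_i$, the sum (4) is $|E+P|$.

### 3.2 Compression

For a set $E$ meeting $h$ rows, Theorem 1.2 of [6] gives

$$|E+P|\ge\left(\frac Ah+b-1\right)(h+a-1).$$

This is (2) without the ceiling, and it is proved by compression and an inductive inequality on sequences. It does not give the exact minimum. In the example above, its right-hand side is below $5000$ at $h=48$.

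The exact minimum can be reached with the tools of [4, 5, 6]. One proves that compression does not enlarge the sum, checks that two compressions turn $E$ into a staircase, and computes $|E+P|$ for a staircase. Our proof keeps only this last computation and applies it to $E$ itself.

## 4 Conclusions and perspectives

We have recovered the optimal measurement patterns of [3], for all $a$, $b$ and $A$, from one count along the rows and the columns. By (2) and (3), the number of rows met by any optimal pattern must also minimize $g$. The remark that follows the proof extends the result to scaled rectangles, such as the scaled square in the last experiment of [3]. The method depends on $P$ being the sum of a horizontal set and a vertical set, so other shapes, such as the three-pixel hook, would need a further idea.

## Appendix A. Proof of proposition 2.1

*Proof.* Write $P=H+V$, where

$$H=\{(0,j)\mid 0\le j<b\},\qquad V=\{(i,0)\mid 0\le i<a\}.$$

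Adding $H$ to a finite set acts on each row separately. A nonempty row keeps its points and gains the $b-1$ points that follow its last one. If the row is an interval, it gains nothing else. In the same way, adding $V$ gives each nonempty column at least $a-1$ new points, and exactly $a-1$ if the column is an interval.

Let $E$ have $A$ points and meet exactly $h$ rows, and let $c$ be the number of columns met by $E+H$. Some row of $E$ has at least $\lceil A/h\rceil$ points. The same row of $E+H$ has at least $b-1$ more, so $c\ge\lceil A/h\rceil+b-1$. Hence

$$\begin{aligned}
|E+P|&\ \ge\ |E+H|+(a-1)\,c\\
&\ \ge\ A+(b-1)h+(a-1)\bigl(\lceil A/h\rceil+b-1\bigr),
\end{aligned}\tag{5}$$

which is (2).

Suppose now that $E$ is rectangular-shaped. Its rows are intervals, so $|E+H|=A+(b-1)h$. The rows of $E+H$ are left-aligned intervals of non-increasing lengths $v_i+b-1$. Its columns are therefore intervals, and $c=v_0+b-1=\lceil A/h\rceil+b-1$. Both inequalities in (5) are then equalities.

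Finally, $g$ is non-decreasing for $h\ge A$, so it attains its minimum at some $h\le A$. A rectangular-shaped pattern of that height exists. It attains the right-hand side of (3), and by (2) no pattern does better. $\square$

**Remark.** Let $s$ and $t$ be positive integers and let $\delta(i,j)=(si,tj)$. Inequality (2) also holds for the scaled rectangle $\delta(P)=\delta(H)+\delta(V)$, with the same proof. Indeed, adding the nonzero elements of $\delta(H)$ to the last point of a row still gives $b-1$ new points, and likewise for columns. Since $\delta$ is additive and injective, we have $|\delta(E)+\delta(P)|=|E+P|$. The minimum (3) is thus unchanged, and it is attained by $\delta(E)$ whenever $E$ is optimal for $P$.
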